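# Schatten Quasi-norm Matrix Completion from a Single Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Ledent & Alves (2024): under a weighted Schatten $p$ quasi-norm constraint with rank-like parameter $r$, matrix completion has sample complexity $\widetilde O(r(m+n))$. We round the singular vectors to cover the class with nuclear norm balls, apply the textbook Rademacher bound to each ball, and take a union bound. Neither multi-class chaining nor a matrix concentration inequality is needed. The dependence on every parameter is retained, with smaller logarithmic factors. We then show that the distribution-free rate $\widetilde O(r^{1-p/2}(m+n)^{1+p/2})$, which previously had a separate proof, follows from the same estimate at the index $2p/(2+p)$. Bounds for a trainable entrywise non-linearity follow as a corollary.

## 1. Introduction

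Matrix Completion (MC) is the task of predicting the entries of an $m\times n$ matrix from $N$ sampled ones. One way to encourage low rank is to constrain the *Schatten $p$ quasi-norm* $\|Z\|_p=(\sum_v s_v(Z)^p)^{1/p}$, where $0<p\le1$ and the $s_v$ are the singular values. For $p=1$ this is the nuclear norm $\|Z\|_*$, and smaller indices arise from weight decay in deep matrix factorization.

Ledent & Alves (2024), henceforth [LA], proved generalization bounds for these classes. Their main result, Theorem 3.1 (formally, Theorems C.1 and C.2), embeds the class in the sum of a low-rank class and a nuclear norm ball. The first summand is controlled by a fine entrywise cover, and the second by a high-probability matrix Bernstein inequality. A multi-class chaining lemma then joins the two estimates.

Our starting point is that *a nuclear norm ball obeys the same generalization bound wherever it is centred*. It therefore suffices to count the nuclear norm balls needed to cover the class, a question which does not involve the sample. Our contributions are the following.

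- We prove the main theorem of [LA] from two elementary lemmas and a union bound (Appendices A.1 and B). One argument handles both bounded and unbounded entries. The only imported results are the Rademacher generalization bound, the contraction lemma and the size of a Euclidean net.
- We obtain their distribution-free theorem from the same estimate by Hölder's inequality.
- In our bounds, the failure probability enters only through an additive term. They can therefore be applied directly to many losses at once, which handles Functionally Rescaled Matrix Completion (FRMC).

Table 1: Ingredients of the two proofs. The middle column uses the numbering of [LA].

| Step | [LA] | This paper |
|---|---|---|
| Geometry | Sum of two classes, entrywise cover (D.1, D.2, D.4) | One nuclear norm cover (Lemma B.1) |
| Random matrix | Matrix Bernstein (F.2, F.5, F.20, F.21) | One walk count (Lemma B.2) |
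| Combination | Multi-class chaining (E.3) | Union bound |
| Distribution-free case | Second interpolation (D.3, D.5), Shamir–Shalev-Shwartz, Latała | Hölder's inequality |
| FRMC | Compositional Dudley theorem (E.4) | Telescoping sum of losses |

## 2. Related Works

**Approximate Recovery in Matrix Completion:** The closest work is [LA], and we know of no other proof of its main theorem. We keep its idea of comparing singular values to a threshold which balances two error terms. Ledent, Alves & Lei (2025) carry that idea to neural networks. The smoothed weights, and their treatment through nuclear–spectral duality, come from Foygel et al. (2011). The distribution-free rate for $p=1$ is due to Shamir & Shalev-Shwartz (2014), who rely on Latała (2005).

**Entropy of Schatten Balls:** For square matrices, and up to constants depending on $p$, the covering numbers in Lemma B.1 are known from Hinrichs, Prochno & Vybíral (2017), who also build explicit nets from singular value decompositions. We need the dependence on $p$, and give a direct proof which rounds one rank-one term at a time.

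**Unions and Compositions of Classes:** Maurer, Pontil & Romera-Paredes (2014) systematically bound Rademacher complexities by splitting a class into finitely many simpler ones. Golowich, Rakhlin & Shamir (2018) treat composition with all univariate Lipschitz functions. Our telescoping sum is classical chaining, applied to the outer function alone. Lemma B.2 is a crude instance of the moment method (cf. Füredi & Komlós, 1981).

## 3. Main Results

**Notation and Setting:** We observe $N$ i.i.d. pairs $(\xi_o,y_o)$, where $\xi_o\in[m]\times[n]$ is an entry and $y_o$ is a label. Entry $(i,j)$ has probability $\pi_{ij}$, and the row and column marginals are $\mu_i$ and $\nu_j$. The loss $\mathrm l(z,y,\xi)$ is $\ell$-Lipschitz in $z$ and satisfies $|\mathrm l|\le B$. We study
$$\operatorname{gap}(Z)=\mathbb E\,\mathrm l(Z_\xi,y,\xi)-\frac1N\sum_{o=1}^N\mathrm l(Z_{\xi_o},y_o,\xi_o).$$
Uniform bounds on the gap for $\mathrm l$ and $-\mathrm l$ add up to an excess risk bound for empirical risk minimization.

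We write $\|Z\|$ for the spectral norm and $\|Z\|_\infty$ for the largest absolute entry. The entry bound $B_0\in(0,\infty]$ is allowed to be infinite. Throughout, $0<p\le1$, $0<\delta<1$, and
$$d=m+n,\qquad \alpha=\frac p{2-p},\qquad L=\log\Big(dN\Big(2+\frac{\ell B_0}B\Big)\Big),\qquad \Lambda=\min\Big(\frac1p,\,L\Big)\ge1 .$$
The symbol $\lesssim$ hides absolute constants only.

### 3.1. Bounds for Schatten Quasi-norm Constraints

Let $\tilde\mu_i=\frac12(\mu_i+\frac1m)$, $\tilde\nu_j=\frac12(\nu_j+\frac1n)$ and $\widetilde Z=\operatorname{diag}(\tilde\mu)^{1/2}Z\operatorname{diag}(\tilde\nu)^{1/2}$. Uniform sampling gives $\widetilde Z=Z/\sqrt{mn}$, so the next theorem includes the unweighted uniform case.

**Theorem 3.1** (cf. [LA], Theorems 3.1, C.1 and C.2). *Let $r>0$ and $\kappa=\max(1,d/N)$. For any sampling distribution, with probability at least $1-\delta$, all $Z$ with $\|\widetilde Z\|_p^p\le r^{1-p/2}$ and $\|Z\|_\infty\le B_0$ satisfy*
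$$\operatorname{gap}(Z)\le38\,B^{1-\alpha}\big(\ell\sqrt\kappa\,\log d\big)^\alpha\sqrt{\frac{\Lambda\,rd}N}+B\sqrt{\frac{2\log(1/\delta)}N}.$$

This contains both bounds of [LA]. Note that $1-\alpha=\frac{2-2p}{2-p}$. Without an entry constraint, $\Lambda=1/p$, and $(\log d)^\alpha$ replaces their factor $\log((r+1)mnN(\ell+1)/\delta)$. With an entry constraint, Bernoulli's inequality gives
$$L^p\Lambda\le(1+pL)\Lambda\le2L.\tag{1}$$
Hence $(\log d)^\alpha\sqrt\Lambda\le L^p\sqrt\Lambda\le\sqrt2\,L$. Under their convention $B,B_0\ge1$, this is their second bound, with one logarithm and no factor $1/p$.

**Remark on $\kappa$:** We have $\kappa=1$ when $N\ge m+n$. In general, $\kappa^{\alpha/2}$ is at most the factor $1+\sqrt{d/N}$ in Theorems C.1 and C.2 of [LA]. Their abbreviated Theorem 3.1 omits that factor, but some such factor is necessary. Take uniform sampling, $p=1$, $m=n=N^2$, $r=N^{-2}$ and the loss $\min(|z-1|,1)$. The indicator matrix of the sampled entries lies in the class and has gap at least $1-N^{-3}$, whereas $\sqrt{rd/N}=\sqrt{2/N}$.

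*Sketch of proof (see Appendix A.1).* Choose a scale $\tau$ and let $k=r^{1-p/2}/\tau^p$. The class of matrices $\widetilde Z$ is covered by $e^{3\Lambda dk}$ nuclear norm balls of radius $2k\tau$. On each ball the gap is $\widetilde O(\ell k\tau\sqrt{\kappa d/N})$, and the union bound costs $O(B\sqrt{\Lambda dk/N})$. We balance the two terms. □

**Theorem 3.2** (cf. [LA], Theorems 3.2 and C.3). *For any sampling distribution, with probability at least $1-\delta$, all $Z$ with $\|Z\|_p\le M$ and $\|Z\|_\infty\le B_0$ satisfy*
$$\operatorname{gap}(Z)\lesssim B^{1-\frac p2}(\ell\log d)^{\frac p2}\sqrt{\frac{\Lambda\,M^pd^{1-p/2}}N}+B\sqrt{\frac{\log(2/\delta)}N}.$$

For $M^p=(mn)^{p/2}r^{1-p/2}$, we have $M^pd^{1-p/2}\le r^{1-p/2}d^{1+p/2}$. Moreover, $(\log d)^p\Lambda$ is $O(p^{-1}\log d)$, and is also at most $2L$ by (1). This recovers both distribution-free bounds of [LA].

### 3.2. Bounds for FRMC

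The FRMC predictors are $f(Z)$, where $f:[-B_0,B_0]\to[-B_f,B_f]$ is $L_f$-Lipschitz and acts entrywise.

**Corollary 3.3.** *Take the class of Theorem 3.1 or 3.2 with $B_0<\infty$. Let $\Delta(\ell,B)$ be the first term of the corresponding bound. With probability at least $1-\delta$, all such $f$ and $Z$ satisfy*
$$\operatorname{gap}(f(Z))\lesssim\log(2N)\,\Delta(\ell L_f,B)+\sqrt{\frac{B_0L_f\ell B+B^2\log\big((2+\ell B_f/B)/\delta\big)}N}.$$

This gives the $\widetilde O$ generalization bounds in Theorems 3.4 and 3.5 of [LA], with $B_f$ among the variables which enter logarithmically.

## 4. Conclusion

Covering in the nuclear norm reduces Schatten quasi-norm matrix completion to a union bound over translates of one ball. The uniform, weighted and distribution-free rates all come from the resulting estimate, by a choice of weights and index. We have not revisited the extensions in [LA] to empirical weights and neural encodings.

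## A. Proofs of the Generalization Bounds

### A.1. The Main Theorem

We allow general weights, so that the estimate can be reused in Appendix A.2.

**Proposition A.1.** *Suppose that the loss vanishes for entries outside a set $E\subset[m]\times[n]$. Let $a\in\mathbb R^m$ and $b\in\mathbb R^n$ be positive weights with $\|a\|_2\|b\|_2\le2d$ and*
$$a_i^2b_j^2\ge\max(\mu_i,\nu_j,1/N)\qquad\text{for all }(i,j)\in E.\tag{2}$$
*Write $\bar Z=\operatorname{diag}(a)Z\operatorname{diag}(b)$ and let $\rho>0$. With probability at least $1-\delta$, all $Z$ with $\|\bar Z\|_p\le\rho$ and $\|Z\|_\infty\le B_0$ satisfy*
$$\operatorname{gap}(Z)\le19B\Big(\frac{\ell\rho\log d}{B\sqrt d}\Big)^\alpha\sqrt{\frac{\Lambda d}N}+B\sqrt{\frac{2\log(1/\delta)}N}.$$

*Proof.* **One ball.** Fix any matrix $C$ and consider the ball $\{Z:\|\bar Z-C\|_*\le t\}$. Put $w_{ij}=1_E(i,j)/(a_ib_j)$ and $R=\sum_o\sigma_ow_{\xi_o}\mathbf e_{\xi_o}$, where the $\sigma_o$ are independent uniform signs and $\mathbf e_\xi$ is the matrix unit at $\xi$. On the ball,
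$$\sum_o\sigma_o1_E(\xi_o)Z_{\xi_o}=\langle R,\bar Z\rangle\le\langle R,C\rangle+t\|R\|.$$
Here $\langle R,C\rangle$ has mean zero, and $\mathbb E\|R\|\le4\sqrt N\log d$ by Lemma B.2. Replacing the prediction $Z_\xi$ by $1_E(\xi)Z_\xi$ does not change the loss. So by Fact C.1, with probability at least $1-\eta$, the whole ball satisfies
$$\operatorname{gap}(Z)\le\frac{8\ell t\log d}{\sqrt N}+B\sqrt{\frac{2\log(1/\eta)}N}.\tag{3}$$

**The union bound.** Set
$$k=\Big(\frac{\ell\rho\log d}{B\sqrt d}\Big)^{2\alpha},\qquad\tau=\frac{B\sqrt d}{\ell\sqrt k\,\log d}.$$
We may assume $dk\le N$, since the gap never exceeds $2B$. As $\frac1{2\alpha}=\frac1p-\frac12$, each $Z$ in the class satisfies $\|\bar Z/\tau\|_p^p\le(\rho/\tau)^p=k$. Bounding the spectral norm by the Frobenius norm, we also have
$$\|\bar Z/\tau\|\le\frac{2dB_0}\tau\le2\sqrt N\,(\log d)\,\frac{\ell B_0}B\le e^L.$$
By Lemma B.1, at most $e^{3\Lambda dk}$ fixed balls of radius $t=2k\tau$ cover the class. Apply (3) to each of them with $\eta=\delta e^{-3\Lambda dk}$. With probability at least $1-\delta$, every $Z$ in the class satisfies
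$$\operatorname{gap}(Z)\le16B\sqrt{\frac{dk}N}+B\sqrt{\frac{6\Lambda dk+2\log(1/\delta)}N}.$$
The claim follows from $\Lambda\ge1$ and $16+\sqrt6<19$. □

*Proof of Theorem 3.1.* Take $E=[m]\times[n]$, $a_i^2=4d\kappa\tilde\mu_i$ and $b_j^2=\tilde\nu_j$. Then $\|a\|_2\|b\|_2=2\sqrt{d\kappa}\le2d$. Condition (2) holds because
$$a_i^2b_j^2=d\kappa\Big(\mu_i+\frac1m\Big)\Big(\nu_j+\frac1n\Big)\quad\text{and}\quad d\kappa\ge\max\Big(m,\,n,\,\frac{mn}N\Big).$$
Since $\bar Z=2\sqrt{d\kappa}\,\widetilde Z$, Proposition A.1 with $\rho=2\sqrt{d\kappa}\,r^{1/(2\alpha)}$ gives the theorem. □

### A.2. The Distribution-free Case

*Proof of Theorem 3.2.* Let $x=\ell M\log d/(B\sqrt d)$, so that the first term of the claimed bound is $Bx^{p/2}\sqrt{\Lambda d/N}$.

Suppose $N\ge d$. Let $E=\{(i,j):\mu_i\ge\nu_j\}$ and split the loss as $\mathrm l\,1_E+\mathrm l\,1_{E^c}$. For the first part, take $a_i^2=\mu_i+1/N$ and $b_j=1$. Then (2) holds on $E$, and $\|a\|_2\le\sqrt2$, so $\|a\|_2\|b\|_2\le 2d$. Define $q$ by $\frac1q=\frac1p+\frac12$. Fact C.3 gives
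$$\|\bar Z\|_q\le\|a\|_2\|Z\|_p\le\sqrt2\,M.$$
Apply Proposition A.1 at index $q$, with failure probability $\delta/2$. Its exponent is $\frac q{2-q}=\frac p2$, and $\min(1/q,L)\le\frac32\Lambda$, so the first part obeys the claimed bound. The second part is handled by exchanging rows and columns, and the two gaps add.

Suppose $N<d$. If $x\ge1$, the claim follows from $\operatorname{gap}\le2B$. If $x<1$, apply Proposition A.1 at index $p$ with all weights equal to $1$, and use $x^\alpha\le x^{p/2}$. □

### A.3. FRMC

*Proof of Corollary 3.3.* The admissible functions $f$ have an internal $\epsilon$-net in the uniform norm of log-size $\lesssim B_0L_f/\epsilon+\log(2+B_f/\epsilon)$ (Kolmogorov & Tikhomirov, 1959). Indeed, record $\lfloor3f/\epsilon\rfloor$ on a grid of mesh $\epsilon/(3L_f)$. Consecutive values differ by at most $1$, and functions with the same record are $\epsilon$-close. Extend each function to $\mathbb R$ by its endpoint values.

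For $0\le t\le J=\lceil\log_2N\rceil$, let $f_t$ approximate $f$ in the net with $\epsilon=2^{-t}B/\ell$. Up to a uniform error of $B/N$, the loss $\mathrm l\circ f$ equals
$$\mathrm l\circ f_0+\sum_{t=1}^J(\mathrm l\circ f_t-\mathrm l\circ f_{t-1}).$$
Term $t$ is a $2\ell L_f$-Lipschitz loss bounded by $B_t=3\cdot2^{-t}B$. As $f$ varies, it ranges over $M_t$ fixed losses, where
$$\log M_t\lesssim2^tH,\qquad H=B_0L_f\ell/B+\log(2+\ell B_f/B).$$
Apply the relevant theorem to each of these losses, with failure probability $2^{-t-1}\delta/M_t$. Since $B/N\le B_t\le3B$, passing from $(\ell L_f,B)$ to $(2\ell L_f,B_t)$ at most doubles $L$, and $\Delta(2\ell L_f,B_t)\lesssim\Delta(\ell L_f,B)$. Summing over $t$, we obtain with probability at least $1-\delta$ that
$$\operatorname{gap}(f(Z))\lesssim\frac BN+(J+1)\,\Delta(\ell L_f,B)+\sum_{t=0}^J2^{-t}B\sqrt{\frac{2^tH+\log(1/\delta)}N}.$$
The first and last terms are $\lesssim B\sqrt{(H+\log(1/\delta))/N}$. □

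## B. The Two Tools

**Lemma B.1** (Nuclear norm cover). *For any real $k>0$, the set of $X\in\mathbb R^{m\times n}$ with $\|X\|_p^p\le k$ and $\|X\|\le e^L$ is covered by at most $e^{3\Lambda dk}$ nuclear norm balls of radius $2k$.*

*Proof.* For each integer $h\ge1$, fix $e^{-\Lambda h}$-nets of the unit balls of $\mathbb R^m$ and $\mathbb R^n$ as in Fact C.2. Let $D_h$ be the set of matrices $e^{\Lambda h}u'v'^\top$ with $u',v'$ in these nets. Then $|D_h|\le(3e^\Lambda)^{dh}$.

Consider a term $suv^\top$ of the singular value decomposition of $X$.

- If $s<1$, discard it. The nuclear norm error is $s\le s^p$.
- If $s\ge1$, let $h=\lfloor s^p\rfloor$. Then $s\le\min((h+1)^{1/p},e^L)\le e^{\Lambda h}$. Round $se^{-\Lambda h}u$ and $v$ to the nets. This replaces the term by an element of $D_h$, with nuclear norm error at most $2\le2s^p$.

The total error is at most $2k$. The levels $h$ that were used form a sequence of positive integers with sum at most $k$. There are $2^{\lfloor k\rfloor}$ such sequences, including the empty one, and each gives at most $(3e^\Lambda)^{dk}$ centres. Finally, $2^k(3e^\Lambda)^{dk}\le e^{3\Lambda dk}$. □

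**Lemma B.2** (Spectral norm). *If $w_{ij}^2\max(\mu_i,\nu_j,1/N)\le1$ for all $i,j$, then $R=\sum_o\sigma_ow_{\xi_o}\mathbf e_{\xi_o}$ satisfies $\mathbb E\|R\|\le4\sqrt N\log d$.*

*Proof.* View entries as edges of the complete bipartite graph on rows and columns. For every vertex $v$ and integer $h\ge1$, the hypothesis gives
$$N\sum_{\xi\ni v}\pi_\xi w_\xi^{2h}\le N^h\sum_{\xi\ni v}\pi_\xi w_\xi^2\le N^h.\tag{4}$$
For an integer $k\ge1$, expand $\operatorname{tr}(RR^\top)^k$ as a sum over closed walks of length $2k$ whose steps carry labels $o\in[N]$. Partition the steps into blocks of equal label. A term has mean zero unless each block has even size $2h$ and uses a single edge $\xi$. In that case, its mean is the product of $\pi_\xi w_\xi^{2h}$ over the blocks.

There are at most $d$ starting vertices and at most $k^{2k}$ partitions into even blocks, since such a partition has at most $k$ blocks. Fix both, and build the walk step by step. Only the first step of a block offers a choice, namely a label and an edge at the current vertex. Summing over these choices from last to first, (4) bounds the total by $\prod N^h=N^k$. Hence
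$$(\mathbb E\|R\|)^{2k}\le\mathbb E\operatorname{tr}(RR^\top)^k\le d\,k^{2k}N^k.$$
Taking $k=\lceil\log d\rceil\le2\log d$ gives $\mathbb E\|R\|\le2\sqrt{eN}\log d\le 4\sqrt N\log d$. □

## C. Classical Results

**Fact C.1** (Mohri et al., 2018, Theorem 3.3, combined with the contraction lemma in Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). *For a fixed class $\mathcal G$ of predictors and an $\ell$-Lipschitz loss with values in $[-B,B]$, with probability at least $1-\eta$,*
$$\sup_{g\in\mathcal G}\operatorname{gap}(g)\le\frac{2\ell}N\,\mathbb E_{\xi,\sigma}\sup_{g\in\mathcal G}\sum_{o=1}^N\sigma_og(\xi_o)+B\sqrt{\frac{2\log(1/\eta)}N}.$$

**Fact C.2** (Vershynin, 2018, Corollary 4.2.13). *For $0<\epsilon\le1$, the Euclidean unit ball of $\mathbb R^m$ contains an $\epsilon$-net of itself with at most $(3/\epsilon)^m$ points.*

**Fact C.3** (Horn & Johnson, 1991, Theorem 3.3.14; not needed for Theorem 3.1). *For every $q>0$, $\sum_vs_v(AZ)^q\le\sum_vs_v(A)^qs_v(Z)^q$, with singular values in decreasing order. By the scalar Hölder inequality, $\|AZ\|_q\le\|A\|_{\mathrm{Fr}}\|Z\|_p$ whenever $\frac1q=\frac12+\frac1p$.*
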